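\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{mechanism}{Mechanism M1}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\R}{\mathbb{R}}

\title{Facility Location with Double-peaked Preferences:\\ A Short Proof via Single-peakedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the placement of one facility on a line for strategic agents with \emph{double-peaked preferences}. Every agent has a peak at distance $b$ on each side of her location, and pays a constant $c>0$ plus the distance from the facility to her nearer peak. Filos-Ratsikas, Li, Zhang and Zhang showed that choosing a uniformly random peak of the median agent is truthful-in-expectation, with approximation ratio $1+b/c$ for the social cost and $\max\{1+b/c,2\}$ for the maximum cost. We give a short, self-contained proof of this result, including the tightness of both ratios. It rests on the observation that an agent's expected cost is a nondecreasing function of her distance from the median. The proof needs no case analysis on the positions of the peaks and does not locate the social optimum. It also shows that each of the two outcomes meets the social cost guarantee. Finally, we use the same idea to obtain a truthful-in-expectation mechanism with a social cost guarantee in Euclidean spaces.
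\end{abstract}

\section{Introduction}

We consider a planner who must choose a site for a public facility on a line, and who knows where the agents live only from what they tell her. In the classical version of the problem, each agent wants the facility as near as possible. The planner can then build at the median report: no agent can pull the median towards herself, and no site has a smaller total distance from the agents.

For a facility such as a school, residents may want to be near it without being next door. Filos-Ratsikas, Li, Zhang and Zhang \cite{FLZZ} modelled this by \emph{double-peaked} preferences, under which an agent at $x$ likes the sites $x-b$ and $x+b$ best. The obvious adaptations of the median rule now fail, since always building at the left peak of the median agent, or always at her right peak, can be manipulated. The main result of \cite{FLZZ} is that a fair coin toss between these two sites, called Mechanism M1, removes the incentive to lie and approximates both the social cost and the maximum cost.

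Our aim is to give a simple reason for this. Suppose that the median moves away from an agent. The farther of the two outcomes becomes worse for her at rate exactly one, while the nearer outcome can improve at rate at most one. Hence, in expectation, her preferences over the position of the median are (weakly) \emph{single-peaked}, and the classical argument applies.

\subsection{Double-peaked preferences in the literature}

The role of the median under single-peaked preferences goes back to Black \cite{Black} and Moulin \cite{Moulin}. Procaccia and Tennenholtz \cite{PT} initiated the study of approximation ratios for strategyproof facility location; Chan et al.\ \cite{survey} survey the many variants that followed.

The only earlier proof of the guarantees of M1 that we know is that of \cite{FLZZ}; our comparisons refer to its arXiv version. There, truthfulness is checked in three cases, according to how the peaks of the deviating agent interleave with those of the median agent. The social cost bound relies on a separate lemma, proved by an exchange argument, which places an optimal site between the two outcomes. The maximum cost bound takes two further cases.

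The closest later work is by Cole and Jangir \cite{CJ}, who make the locations public and the preferred distances private. They point out that the guarantees of \cite{FLZZ} are additive in nature. They also show that, for $n$ agents on a line with preferred distances at most $B$, building at the median itself exceeds the optimal social cost by at most $nB$, and they give similar bounds in the plane. Our social cost estimate has the same form, but concerns the two peaks of the median agent. The incentive question treated here does not arise in their model, where no report can move the median.

\subsection{Our results}

We reprove the main result of \cite{FLZZ} in full. For all $b,c>0$, Mechanism M1 is truthful-in-expectation (Theorem~\ref{thm:truth}). Its approximation ratio, taken over all numbers of agents, is exactly $1+b/c$ for the social cost (Theorem~\ref{thm:sc}) and exactly $\max\{1+b/c,2\}$ for the maximum cost (Theorem~\ref{thm:mc}). These are Theorems 1--3 of \cite{FLZZ}. We do not revisit that paper's lower bounds for arbitrary mechanisms or its results on deterministic mechanisms.

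The new ingredient is Lemma~\ref{lem:key}, a statement about one agent with a three-sentence proof. Together with the two textbook properties of the median, it replaces both the case analysis for truthfulness and the lemma locating the optimum. It also strengthens the social cost guarantee, which now holds for either result of the coin toss. For the maximum cost we keep the Lipschitz estimate of \cite{FLZZ} and only remove the case distinction. The instances showing tightness are also theirs.

In Section~\ref{sec:gen}, which the main proof does not use, we carry the argument for truthfulness and social cost over to Euclidean spaces. The planar case was proposed as future work in \cite{FLZZ}.

\section{Preliminaries}

An \emph{instance} $\mathbf{x}=\langle x_1,\dots,x_n\rangle\in\R^n$ lists the locations of $n$ agents. Fix $b,c>0$. An agent at $x$ has \emph{peaks} $x-b$ and $x+b$, and a facility at $y$ costs her $c$ plus its distance from the nearer peak:
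\[
\cost(y,x)=c+\bigl|\,|x-y|-b\,\bigr|.
\]
A function $h$ is \emph{$1$-Lipschitz} if $|h(s)-h(t)|\le|s-t|$ for all $s,t$. Translations and the absolute value have this property, and compositions and finite maxima preserve it. In particular, $\cost(y,x)$ is $1$-Lipschitz in $y$.

A \emph{randomized mechanism} maps the reported locations to a random site. It is \emph{truthful-in-expectation} if, whatever the others report, no false report gives an agent a smaller expected cost than her true location does. On a given instance, the \emph{social cost} and the \emph{maximum cost} of a site $y$ are
\[
SC_y=\sum_{i=1}^n\cost(y,x_i)\ge nc,\qquad MC_y=\max_{1\le i\le n}\cost(y,x_i)\ge c.
\]
The \emph{approximation ratio} for the social cost of a mechanism with random output $z$ is the supremum of $\mathbb{E}[SC_z]/SC_y$ over all $n$, all instances and all sites $y$. For the maximum cost, it is the supremum of $\mathbb{E}[MC_z]/MC_y$.

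The \emph{median} of an instance is its $k$th smallest entry, where $k=\lceil n/2\rceil$. We recall its two classical properties, with proofs for completeness.

\begin{lemma}\label{lem:med}
Let $m$ be the median of $\mathbf{x}$.
\begin{enumerate}
\item[(a)] No agent can bring the median closer to her location by misreporting.
\item[(b)] $\sum_i|x_i-m|\le\sum_i|x_i-y|$ for every $y\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x_i>m$, then $k$ of the other agents report at most $m$, so the median stays at most $m$. If $x_i<m$, then $n-k+1$ of the others report at least $m$, so it stays at least $m$. If $x_i=m$, the distance is already zero.

(b) The median lies between the $j$th smallest entry $u$ and the $j$th largest entry $v$, so $|u-m|+|v-m|=|u-v|\le|u-y|+|v-y|$. Sum over $j=1,\dots,n$ and divide by two.
\end{proof}

\section{A truthful-in-expectation mechanism}

\begin{mechanism}[\cite{FLZZ}]
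Compute the median $m$ of the reports, and build at a uniformly random point $z$ of $\{m-b,\,m+b\}$.
\end{mechanism}

The following lemma relates the cost of an agent under M1 to her ordinary distance from the median.

\begin{lemma}\label{lem:key}
Let $x,m\in\R$, let $t=|x-m|$, and let $z$ be uniform on $\{m-b,\,m+b\}$. Then $\cost(z,x)\le c+t$ for both values of $z$, and $\mathbb{E}[\cost(z,x)]$ is a nondecreasing function of $t$ alone.
\end{lemma}

\begin{proof}
The two values of $z$ lie at distances $t+b$ and $|t-b|$ from $x$, so they cost
\begin{equation}\label{eq:two}
c+t\qquad\text{and}\qquad c+h(t),\qquad\text{where } h(t)=\bigl|\,|t-b|-b\,\bigr|.
\end{equation}
The function $h$ is $1$-Lipschitz and $h(0)=0$. Hence $h(t)\le t$, and $t+h(t)$ is nondecreasing.
\end{proof}

\begin{theorem}\label{thm:truth}
Under M1, no agent can lower her expected cost by misreporting.
\end{theorem}

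\begin{proof}
By Lemma~\ref{lem:key}, she would have to bring the median closer to her location. By Lemma~\ref{lem:med}(a), she cannot.
\end{proof}

\subsection{Social cost}

\begin{theorem}\label{thm:sc}
Both outcomes $z$ of M1 satisfy $SC_z\le SC_y+nb$ for every site $y$. For the social cost, the approximation ratio of M1 equals $1+b/c$.
\end{theorem}

\begin{proof}
Using Lemma~\ref{lem:key}, Lemma~\ref{lem:med}(b) and the definition of the cost, in this order, we get
\[
SC_z\le\sum_i\bigl(c+|x_i-m|\bigr)\le\sum_i\bigl(c+|x_i-y|\bigr)\le\sum_i\bigl(\cost(y,x_i)+b\bigr)=SC_y+nb.
\]
As $SC_y\ge nc$, the ratio is at most $1+b/c$.

For tightness, put $\lceil n/2\rceil-1$ agents at $-b$, one at $0$, and the rest at $b$. The outcomes are $\pm b$, and $SC_{\pm b}=nc+(n-1)b$, while $SC_0=nc+b$. The quotient tends to $1+b/c$ as $n\to\infty$.
\end{proof}

\subsection{Maximum cost}

\begin{theorem}\label{thm:mc}
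For the maximum cost, the approximation ratio of M1 equals $\max\{1+b/c,2\}$.
\end{theorem}

\begin{proof}
A site $y$ costs the median agent at most $MC_y$. So one of her peaks is within $MC_y-c$ of $y$, and the other is within $MC_y-c+2b$. These peaks are the two outcomes, and the maximum cost is a $1$-Lipschitz function of the site. Therefore
\[
\mathbb{E}[MC_z]\le MC_y+\mathbb{E}|z-y|\le 2MC_y+b-c.
\]
Dividing by $MC_y$ gives the bound $2+(b-c)/MC_y$, which lies between $2$ and $1+b/c$ because $MC_y\ge c$.

For tightness, put two agents at $\pm(b+\delta)$ with $\delta\ge0$, so that $MC_0=c+\delta$. One of them is at distance $t=2b+2\delta$ from the median, and by \eqref{eq:two} her expected cost is $c+b+2\delta$. The ratio is thus at least $(c+b+2\delta)/(c+\delta)$. This equals $1+b/c$ at $\delta=0$ and tends to $2$ as $\delta\to\infty$.
\end{proof}

\section{Generalizations and conclusion}\label{sec:gen}

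The proofs of Theorems~\ref{thm:truth} and~\ref{thm:sc} treat M1 as two separate steps: solve the single-peaked problem, then move a distance $b$ in a random direction. We close by showing that this recipe also works beyond the line.

\subsection{Euclidean spaces}

Let agents and sites lie in $\R^d$, with $\cost(y,x)=c+\bigl|\,\|x-y\|-b\,\bigr|$ for the Euclidean norm. The peaks of an agent now form a sphere. Let $m$ be the coordinate-wise median of the reports, and let $\alpha$ be a constant such that
\[
\sum_i\|x_i-m\|\le\alpha\sum_i\|x_i-y\|\qquad\text{for all instances and all } y\in\R^d.
\]
Lemma~\ref{lem:med}(b) in each coordinate, together with $\|v\|\le\|v\|_1\le\sqrt d\,\|v\|$, gives the known value $\alpha=\sqrt d$ (see \cite{Meir}). Gravin and Jia \cite{GJ} proved that one can take $\alpha=1.55$ in every dimension.

\begin{theorem}\label{thm:rd}
In Euclidean $\R^d$, building at a uniformly random point $z$ of the sphere of radius $b$ around $m$ is truthful-in-expectation. Its approximation ratio for the social cost is at most $\max\{1+\alpha b/c,\ \alpha\}$.
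\end{theorem}

\begin{proof}
By Lemma~\ref{lem:med}(a) in each coordinate, an agent at $x$ cannot decrease $t=\|x-m\|$ by misreporting. By rotational symmetry, her expected cost depends only on $t$. It remains to show that it is nondecreasing in $t$, and we may assume $m-x=(t,0,\dots,0)$.

Write $z-m=(\pm p,w)$ with $p\ge0$ and $w\in\R^{d-1}$. Conditionally on $p$ and $w$, the sign is a fair coin. Put $r(s)=\sqrt{s^2+\|w\|^2}$. The two possible sites are at distances $r(t+p)\ge r(p)=b$ and $r(t-p)$ from $x$, so the conditional expected cost is
\[
c+\tfrac12\Bigl(r(t+p)-b+\bigl|r(t-p)-b\bigr|\Bigr).
\]
Since $r$ is even and convex and $|t-p|\le t+p$, we have $|r'(t-p)|\le r'(t+p)$ wherever the derivatives exist. The displayed function of $t$ is therefore Lipschitz with a nonnegative derivative almost everywhere, so it is nondecreasing. Averaging over $p$ and $w$ proves truthfulness.

For the social cost, $\|z-m\|=b$ and the triangle inequality give $\cost(z,x_i)\le c+\|x_i-m\|$. Fix a site $y$ and write $SC_y=nc+D$, where $D\ge0$. Then
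\[
SC_z\le nc+\alpha\sum_i\|x_i-y\|\le nc+\alpha(nb+D)\le\max\{1+\alpha b/c,\ \alpha\}\,(nc+D).\qedhere
\]
\end{proof}

\subsection{Future work}

Our tightness statements concern M1 only, and do not determine the best ratios that truthful-in-expectation mechanisms can achieve on the line. We also do not know whether the bound of Theorem~\ref{thm:rd}, with the best possible $\alpha$, is tight for $d\ge2$. More broadly, it would be useful to know which other multi-peaked costs become single-peaked in expectation after a suitable random shift of the facility.

\end{document}
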